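# The Uniqueness of the Kripke–Kleene Model among Structural Extensional Semantics for Higher-Order Logic Programs with Involutive Negation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bezem (1999; 2001) obtains the meaning of a higher-order logic program from a model of its ground instantiation. Rondogiannis and Symeonidou (2017) showed that the result need not be extensional when this model is the well-founded one. We ask which semantics of propositional programs do make the technique extensional.

We consider *structural* semantics. These select one supported model, determine the value of an atom from the isomorphism type of the clauses on which it depends, and are unaffected by aliases and by the evaluation of fully decided subprograms. The truth values may form any complete lattice in which negation is an order-reversing involution. We prove that a structural semantics is extensional for all higher-order programs if and only if, on all ground instantiations, it is Fitting's Kripke–Kleene semantics, with one fixed self-negating value in the role of "undefined".

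The proof uses Harrison's pseudo-well-orderings, and uniqueness fails if a semantics is required to respect only arithmetical renamings of atoms. For three truth values and finite propositional programs, uniqueness already follows from extensionality for truth values and unary truth tables.

## 1 Introduction

A semantics of higher-order logic programs is *extensional* if predicates that behave alike on their arguments can replace one another as arguments. Bezem (1999; 2001) achieved this for positive programs by reading the ground instantiation as a propositional program and taking its least model. Once negation is allowed, the technique has a parameter, because any semantics of propositional programs can be applied to the ground instantiation.

Three choices of this parameter have been examined. The infinite-valued semantics gives an extensional model, whereas stable models need not be extensional (Rondogiannis and Symeonidou 2018). The well-founded semantics (Van Gelder et al. 1991) is extensional for stratified programs but not in general (Rondogiannis and Symeonidou 2017). That paper argues informally that three truth values retain too little information. It also raises the possibility of a semantics in which double negations cancel.

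Another line of research interprets predicates in spaces of functions. It has produced an infinite-valued semantics (Charalambidis et al. 2014), a three-valued well-founded semantics (Charalambidis et al. 2018), a stable model semantics (Bogaerts et al. 2024) and an equilibrium semantics (Charalambidis et al. 2026). These results do not say what can be achieved through the ground instantiation.

In this paper we treat extensionality as a condition on the propositional semantics and determine all its solutions within a broad class, the *structural* semantics. This class contains the well-founded semantics. Our contributions are the following:

- We show that the Kripke–Kleene semantics (Kripke 1975; Fitting 1985) makes Bezem's technique extensional for every program.
- We prove the converse, which is our main result. Over any complete lattice with an order-reversing involution as negation, every extensional structural semantics coincides on all ground instantiations with the Kripke–Kleene one, up to the name of the undefined value. Thus, as long as double negations cancel, additional truth values give a structural semantics nothing new.
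- For three-valued structural semantics and finite propositional programs, we derive the same conclusion from a much weaker hypothesis, in which predicates count as equal only if they have the same full truth table.
- We show that the main result becomes false if invariance is demanded only under arithmetical renamings of atoms.

The study of semantics through abstract properties goes back to Dix (1995), and our conditions are in the style of his work and of Brass et al. (2001). In domain theory, least fixed points have been characterized by dinaturality (Simpson 1993). There an information order is given, and the functions respect it. Here the semantics is not assumed to be monotone, minimal or effective.

Section 2 explains the argument informally. Sections 3 and 4 define the language and the structural semantics. Sections 5, 6 and 7 present the first three contributions, and Section 8 presents the last one and discusses the scope of the results. The longer proofs are in the appendices.

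## 2 An Intuitive Overview of the Argument

The counterexample of Rondogiannis and Symeonidou (2017) is the program

```
s Q ← Q (s Q)
p R ← R
q R ← ∼(w R)
w R ← ∼R
```

Both `p` and `q` denote the identity on truth values. Up to an intermediate atom, the ground clauses on which `s p` depends are $\{a\leftarrow a\}$, and those on which `s q` depends are $\{a\leftarrow{\sim}b,\ b\leftarrow{\sim}a\}$. The well-founded semantics makes `s p` false and `s q` undefined.

Could another propositional semantics make both false? The second program is symmetric in $a$ and $b$. A semantics that selects one model and ignores the names of atoms must give them the same value, and this value must equal its own negation. So `s q` is undefined, and extensionality forces `s p` to be undefined as well.

This settles one loop, but many choices remain. For example, one may wish to make $a$ true in $\{a\leftarrow a,\ a\leftarrow{\sim}a\}$. To exclude all such choices we extract from extensionality an *exchange principle*:

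> If the model selected for each of two programs is a supported model of the other, then the two selected models are equal.

Now take a finite program $\Pi$ with Kripke–Kleene model $K$. Form a second program that has a fact for each atom true in $K$, no clause for each false atom, and the clause $a\leftarrow a$ for each undefined atom. The model selected for it is $K$, which is a supported model of $\Pi$. Conversely, every supported model of $\Pi$ is a supported model of the second program. By exchange, the model selected for $\Pi$ is $K$.

Ground instantiations, however, are usually infinite, and their Kripke–Kleene models can be $\Pi^1_1$-complete. The second program is then not arithmetical, and the exchange principle does not apply to it. We overcome this by making the unknown semantics itself recognize the atoms that $K$ decides. This amounts to recognizing well-orderings.

The danger is that the semantics mistakes an ill-founded order for a well-ordering, because its descending sequences are very complicated. A theorem of Harrison (1968) lets us arrange that each ill-founded order we use is isomorphic to one whose ill-foundedness is evident. Invariance under renaming then prevents the mistake.

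## 3 The Language $\mathcal H$

We use the language of Rondogiannis and Symeonidou (2017). Its predicate types $\pi$ and argument types $\rho$ are
$$\pi::=o\mid\rho\to\pi,\qquad \rho::=\iota\mid\pi .$$
Terms of type $\iota$ are built from individual variables, individual constants and function symbols. The other terms are built from predicate variables and predicate constants by typed application. An *atom* is a term of type $o$. A *literal* is an atom, a negated atom ${\sim}A$, or an equality $E\approx E'$ between terms of type $\iota$.

**Definition 1.** A *clause* has the form $\mathsf p\,V_1\cdots V_n\leftarrow L_1,\dots,L_k$, with $n,k\ge0$. Its head is an atom, $\mathsf p$ is a predicate constant, the $V_i$ are distinct variables, and the $L_j$ are literals. The remaining variables of the clause are *local*. An *$\mathcal H$ program* is a finite set of clauses.

The *ground instantiation* $\mathsf{Gr}(\mathsf P)$ is obtained by replacing variables, in all possible ways, by ground terms of the same type formed from the symbols of $\mathsf P$. We evaluate ground equalities at once: true ones are deleted, and so are clauses that contain a false one. The result is a propositional program over the ground atoms of $\mathsf P$.

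**Definition 2** (Bezem). Let $v$ assign a truth value to every ground atom of $\mathsf P$. The relation $\cong$ between ground terms of equal type is defined as follows:

1. at type $\iota$, $E\cong E'$ iff $E=E'$;
2. at type $o$, $E\cong E'$ iff $v(E)=v(E')$;
3. at type $\rho\to\pi$, $E\cong E'$ iff $E\,F\cong E'\,F'$ for all $F\cong F'$ of type $\rho$.

We call $v$ *extensional* if $E\cong E$ for every ground term $E$.

An induction on types shows that $\cong$ is always symmetric.

## 4 Structural Semantics

**Definition 3.** A *truth lattice* is a complete lattice $\mathbb V$, with least element $\mathit{false}$ and a different greatest element $\mathit{true}$, together with an order-reversing map $\neg$ such that $\neg\neg v=v$. A *centre* is an element $m$ with $\neg m=m$.

We do not assume distributivity. Since $\neg$ is an order-reversing bijection, it interchanges arbitrary joins and meets. Three examples are Kleene's chain $\mathit{false}<0<\mathit{true}$, Belnap's four-element lattice, and the real unit interval with $\neg v=1-v$.

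A *propositional program* $\Pi$ is a countable set of atoms together with a set of clauses $a\leftarrow L_1,\dots,L_k$, where each $L_j$ is an atom or a negated atom. An *interpretation* $I$ maps atoms to $\mathbb V$, and we put $I({\sim}b)=\neg I(b)$. It is a *supported model* if it is a fixed point of the operator
$$\Phi_\Pi(I)(a)=\bigvee\{\,I(L_1)\wedge\dots\wedge I(L_k)\mid (a\leftarrow L_1,\dots,L_k)\in\Pi\,\}.$$

Over Kleene's chain, $\Phi_\Pi$ is monotone in the Fitting ordering, which is given by $0\preceq\mathit{false}$ and $0\preceq\mathit{true}$. Let $K_0$ be constantly $0$, let $K_{\alpha+1}=\Phi_\Pi(K_\alpha)$, and take $\preceq$-suprema at limit ordinals. The sequence converges to the $\preceq$-least supported model, the *Kripke–Kleene model* $K(\Pi)$. We call $a$ *decided* if $K(\Pi)(a)\neq0$. An induction on $\alpha$ gives, over every truth lattice:

$$\text{every supported model of }\Pi\text{ agrees with }K(\Pi)\text{ on the decided atoms.}\tag{1}$$

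If $m$ is a centre, then $\{\mathit{false},m,\mathit{true}\}$ is a copy of Kleene's chain. Writing $m$ for $0$ in $K(\Pi)$ therefore gives a supported model over $\mathbb V$, which we denote by $K^m(\Pi)$.

A set $X$ of atoms is *closed* if every clause with head in $X$ has all its atoms in $X$. These clauses form the program $\Pi|X$.

**Definition 4.** A *structural semantics* over $\mathbb V$ assigns to each propositional program $\Pi$ an interpretation $S(\Pi)$, subject to four conditions.

- **(S1) Support.** $S(\Pi)$ is a supported model of $\Pi$.
- **(S2) Locality.** If $X$ is closed in $\Pi'$, and a bijective renaming $e$ of atoms turns $\Pi$ into $\Pi'|X$, then $S(\Pi)(a)=S(\Pi')(e(a))$ for all $a$.
- **(S3) Evaluation.** Let $X$ be a closed set of decided atoms. Remove these atoms and their clauses. In the rest of the program, delete the literals over $X$ that are true in $K(\Pi)$, and delete the clauses containing a literal over $X$ that is false in $K(\Pi)$. This does not change the values of the remaining atoms.
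- **(S4) Aliases.** For each atom $a$ of some set, take a new atom $a'$, change the head of every clause for $a$ to $a'$, and add $a\leftarrow a'$. This does not change the values of the old atoms.

We call $S$ *extensional* if $S(\mathsf{Gr}(\mathsf P))$ is extensional for every $\mathcal H$ program $\mathsf P$.

Condition (S1) asks for a model of Clark's completion. Condition (S2) combines Dix's relevance with independence from the names of atoms. It expresses the idea that a ground atom is treated as a mere propositional variable. All four conditions are familiar properties of the well-founded semantics.

## 5 Extensionality of the Kripke–Kleene Model

**Theorem 1.** *For every centre $m$ of a truth lattice, $K^m$ is an extensional structural semantics.*

The proof, in Appendix A, adapts Bezem's induction on types and stages, which Rondogiannis and Symeonidou (2017) also use for stratified programs. The corresponding least fixed point in spaces of functions is discussed by Charalambidis et al. (2018).

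**Example 1.** In the Kripke–Kleene model of the program of Section 2, both `s p` and `s q` have the value $0$. ∎

## 6 Uniqueness of the Kripke–Kleene Model

Call a propositional program *definable* if its atoms form an arithmetical subset of $\mathbb N$, its clauses form an arithmetical set, and their bodies have bounded length. Up to Gödel numbering, every finite program and every $\mathsf{Gr}(\mathsf P)$ is definable.

In the next three lemmas, $S$ is an extensional structural semantics over a truth lattice. The first lemma is the only point of the uniqueness proof at which higher-order programs are used. It is proved in Appendix B.

**Lemma 1** (Exchange). *Let $\Pi_1$ and $\Pi_2$ be definable programs with the same atoms. If $S(\Pi_1)$ is a supported model of $\Pi_2$, and $S(\Pi_2)$ is a supported model of $\Pi_1$, then $S(\Pi_1)=S(\Pi_2)$.*

Let $m$ be the value that $S$ gives to $a$ in the program $\{a\leftarrow a\}$. By (S2), any atom $a$ whose only clause is $a\leftarrow a$ has this value.

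**Lemma 2.** *The value $m$ is a centre.*

*Proof.* Let $\Pi_1=\{a\leftarrow a,\ b\leftarrow{\sim}a\}$ and $\Pi_2=\{a\leftarrow{\sim}b,\ b\leftarrow{\sim}a\}$. Then $S(\Pi_1)=(m,\neg m)$. Swapping $a$ and $b$ is an automorphism of $\Pi_2$, so $S(\Pi_2)=(n,n)$ for some $n$ by (S2), and $n=\neg n$ by (S1). Each pair is a supported model of the other program; for the first pair this uses $\neg\neg m=m$. Lemma 1 gives $m=n$. ∎

For a countable linear order $L$, add a new greatest element $\infty$ and let $W(L)$ be the program
$$u_x\leftarrow{\sim}w_x,\qquad w_x\leftarrow{\sim}u_y\ \ \text{for each }y<x,$$
where $x$ ranges over $L\cup\{\infty\}$. In a supported model, $u_x$ is the meet of the $u_y$ with $y<x$. So $u_\infty$ is true when $L$ is a well-ordering.

The *Harrison type* is the order type $\mathbf H=\omega_1^{CK}\cdot(1+\eta)$. Here $\omega_1^{CK}$ is the least non-recursive ordinal, $\eta$ is the type of the rationals, and $A\cdot B$ is obtained by replacing each point of $B$ by a copy of $A$.

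**Lemma 3.** *If $L$ is a recursive linear order of type $\mathbf H$, then $S(W(L))(u_\infty)\le m$.*

This lemma and our main result are proved in Appendix C.

**Theorem 2.** *Let $S$ be a structural semantics over a truth lattice. The following are equivalent:*

1. *$S$ is extensional;*
2. *there is a centre $m$ such that $S(\Pi)=K^m(\Pi)$ for every definable $\Pi$;*
3. *there is a centre $m$ such that $S(\mathsf{Gr}(\mathsf P))=K^m(\mathsf{Gr}(\mathsf P))$ for every $\mathcal H$ program $\mathsf P$.*

Different centres give different values to $a$ in $\{a\leftarrow a\}$, so we can count the solutions.

**Corollary 1.** *Up to agreement on ground instantiations, the extensional structural semantics over a truth lattice correspond bijectively to its centres. There is exactly one over Kleene's chain, exactly one over the unit interval, and there are exactly two over Belnap's lattice. Each uses only three values on ground instantiations, and none agrees with the least model semantics on all positive programs.*

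## 7 Uniqueness from Truth Tables Alone

Definition 2 tests predicates only on the terms of the program at hand. Lemma 1 takes advantage of this: it makes two operators extensionally equal by keeping the supply of test arguments small. One may suspect that uniqueness is an accident of this feature. For three truth values and finite programs we show that it is not.

**Definition 5.** A *connective program* is an $\mathcal H$ program without local variables whose predicate constants have the types $o$, $o\to o$ or $(o\to o)\to o$. It must contain an atom `t` whose only clause is a fact, an atom `f` that heads no clause, and an atom `u` whose only clause is `u ← ∼u`.

These are the types that occur in the program of Section 2. By (S1), the atoms `t`, `f` and `u` supply all three truth values. Hence two predicates of type $o\to o$ are related by $\cong$ only if they have the same full truth table.

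**Theorem 3.** *Let $S$ be a structural semantics over Kleene's chain such that $S(\mathsf{Gr}(\mathsf P))$ is extensional for every connective program $\mathsf P$. Then $S(\Pi)=K(\Pi)$ for every finite propositional program $\Pi$.*

The proof, in Appendix D, does not use Lemma 1.

## 8 The Scope of the Characterization

Lemma 3 applies (S2) to an isomorphism for which we have no arithmetical definition. Some step of this kind is unavoidable, as Appendix E shows.

**Theorem 4.** *There is a map $S$ from definable programs to three-valued interpretations such that:*

1. *(S1)–(S4) hold whenever the programs involved are definable and the sets and renamings involved are arithmetical;*
2. *$S(\mathsf{Gr}(\mathsf P))$ is extensional for every $\mathcal H$ program $\mathsf P$;*
3. *$S(\mathsf{Gr}(\mathsf P))\ne K(\mathsf{Gr}(\mathsf P))$ for some first-order program $\mathsf P$.*

Our results bear on both remedies considered by Rondogiannis and Symeonidou (2017). The first is to add truth values. By Theorem 2, even a continuum of values does not help a structural semantics when negation is an order-reversing involution. The infinite-valued semantics lies outside the theorem, since its double negation sends $F_\alpha$ to $F_{\alpha+2}$.

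The second remedy is to let double negations cancel while keeping positive loops false. Consider any three-valued semantics that interprets predicates as functions on truth values and on such functions, and that makes $a$ false when its only clause is $a\leftarrow a$. The semantics of Charalambidis et al. (2018) is of this kind. No structural semantics can agree with it on the ground atoms of all connective programs. Such a structural semantics would be extensional on those programs, and by Theorem 3 it would leave $a$ undefined.

We have not treated semantics that select several models. We also do not know whether the conclusion of Theorem 3 extends to infinite programs, when extensionality is required at all types but only in the presence of a rich supply of test arguments.

## Appendix A. Proof of Theorem 1

Renaming $0$ to $m$ is injective and preserves all the operations, so it suffices to treat $K$.

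*The semantics is structural.* Condition (S1) holds by definition. Condition (S2) holds because each $K_\alpha$ commutes with renaming and with restriction to closed sets.

In (S3), by (1), forgetting the atoms of $X$ is a bijection between the three-valued supported models of the two programs. In (S4), forgetting the new atoms is such a bijection. Both bijections preserve and reflect $\preceq$, so the least supported models correspond.

*The semantics is extensional.* Fix $\mathsf P$, write $K$ for $K(\mathsf{Gr}(\mathsf P))$, and take $\cong$ with respect to $K$. We prove $E\cong E$ by induction on the size of the type of $E$. The types $\iota$ and $o$ are immediate.

Let $\pi=\rho_1\to\dots\to\rho_n\to o$, and assume the statement for all smaller types. Call an expression *small* if all its variables have types smaller than $\pi$. For ground substitutions with the same domain, write $\theta\cong\theta'$ if $\theta(V)\cong\theta'(V)$ for every $V$ in the domain. We claim that for every ordinal $\alpha$, every small atom $A$, and all $\theta\cong\theta'$ defined on its variables,
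$$K_\alpha(A\theta)\preceq K(A\theta').\tag{2}$$
We use a second induction, on $\alpha$. The cases of zero and of limit ordinals are immediate. For $\alpha+1$ there are two cases.

*Case 1: $A=\mathsf p\,E_1\cdots E_r$, where $\mathsf p$ is a constant.* Take a clause for $\mathsf p$, replace its local variables by ground terms, and replace its parameters by $E_1,\dots,E_r$. This gives a small body $B$. As $B$ ranges over all bodies obtained in this way, the $B\theta$ give the ground clauses for $A\theta$, and the $B\theta'$ give those for $A\theta'$.

An equality in $B$ contains only variables of type $\iota$, on which $\theta$ and $\theta'$ agree. Every other literal $L$ of $B$ satisfies $K_\alpha(L\theta)\preceq K(L\theta')$, by (2) for $\alpha$. Joins and meets are $\preceq$-monotone and $K$ is supported, so $K_{\alpha+1}(A\theta)\preceq K(A\theta')$.

*Case 2: $A=V\,E_1\cdots E_r$, where $V$ is a variable.* The atom $\theta(V)\,E_1\cdots E_r$ is small and begins with a constant. By Case 1,
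$$K_{\alpha+1}(A\theta)\preceq K\big(\theta(V)\,(E_1\theta')\cdots(E_r\theta')\big).$$
The type of each $E_j$ is smaller than that of $V$, so $E_j\theta'\cong E_j\theta'$ by the first induction. Since $\theta(V)\cong\theta'(V)$, the right-hand side equals $K(A\theta')$.

This proves (2). As $\cong$ is symmetric, it follows that $K(A\theta)=K(A\theta')$. For a ground term $E$ of type $\pi$, the choice $A=E\,V_1\cdots V_n$ gives $E\cong E$. ∎

## Appendix B. Proof of Lemma 1

By (S1) and (S2) we may add atoms without clauses, so assume that both programs have the set of atoms $\mathbb N$. Put $I_i=S(\Pi_i)$.

*Step 1: arithmetic.* Any finitely many arithmetical relations are defined by a first-order $\mathcal H$ program all of whose ground atoms are decided. To see this, take the numerals built from `zero` and `suc` as individuals, and start from

```
add X Y Z ← Y ≈ zero, Z ≈ X
add X Y Z ← Y ≈ suc Y', Z ≈ suc Z', add X Y' Z'
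mul X Y Z ← Y ≈ zero, Z ≈ zero
mul X Y Z ← Y ≈ suc Y', mul X Y' Z', add Z' X Z
```

Introduce one predicate for each subformula of the defining formulas, using local variables for existential quantifiers. Once equalities are evaluated, the dependency relation between ground atoms is well-founded. Every atom is therefore decided, with its intended value.

Let $\sigma=\sigma_1\cdots\sigma_k$ range over the sequences of signs whose length does not exceed a common bound on the bodies of $\Pi_1$ and $\Pi_2$. Each sign is either empty or ${\sim}$. Choose a program $\mathsf D$ as above in which $\mathsf g_{i,\sigma}\,a\,b_1\cdots b_k$ holds exactly when $a\leftarrow\sigma_1b_1,\dots,\sigma_kb_k$ is a clause of $\Pi_i$.

*Step 2: the higher-order program.* Let $N$ exceed the arity of every predicate of $\mathsf D$, and let $\kappa$ be the type of $N$-ary relations on individuals. Write $\bar Z$ for $N-1$ distinct individual variables. Let $\mathsf P$ consist of $\mathsf D$ and the clauses
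$$\begin{aligned}
\mathsf s\ Q\ X\ \bar Z&\leftarrow Q\ (\mathsf s\ Q)\ X\ \bar Z,\\
\mathsf p_i\ R\ X\ \bar Z&\leftarrow \mathsf g_{i,\sigma}\,X\,Y_1\cdots Y_k,\ \sigma_1(R\,Y_1\,\bar Z),\ \dots,\ \sigma_k(R\,Y_k\,\bar Z),
\end{aligned}$$
for $i=1,2$ and all $\sigma$. Here $\mathsf p_i:\kappa\to\kappa$ and $\mathsf s:(\kappa\to\kappa)\to\kappa$. The first clause is a relational version of the clause for `s` in Section 2.

By the choice of $N$, the ground terms of type $\kappa$ are exactly those generated by
$$E::=\mathsf s\,\mathsf p_1\mid\mathsf s\,\mathsf p_2\mid\mathsf p_1E\mid\mathsf p_2E .$$
Let $v=S(\mathsf{Gr}(\mathsf P))$. Say that $E$ *denotes* the interpretation $I$ if $v(E\,a\,\bar z)=I(a)$ for all numerals $a,\bar z$.

*Step 3: the term $\mathsf s\,\mathsf p_i$ denotes $I_i$.* Fix $\bar z$. The atoms of $\mathsf D$, together with the atoms $\mathsf s\,\mathsf p_i\,a\,\bar z$ and $\mathsf p_i\,(\mathsf s\,\mathsf p_i)\,a\,\bar z$ for $a\in\mathbb N$, form a closed set. Restrict to this set by (S2), and remove the atoms of $\mathsf D$ by (S3).

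Rename $\mathsf s\,\mathsf p_i\,a\,\bar z$ to $a$ and $\mathsf p_i\,(\mathsf s\,\mathsf p_i)\,a\,\bar z$ to $a'$. What remains is $\Pi_i$ with an alias for every atom. By (S4), $v(\mathsf s\,\mathsf p_i\,a\,\bar z)=I_i(a)$.

*Step 4: extensionality.* By (S1) and (1), if $E$ denotes $I$ then $\mathsf p_jE$ denotes $\Phi_{\Pi_j}(I)$. Both $I_1$ and $I_2$ are fixed points of both operators. By induction on $E$, every ground term of type $\kappa$ denotes $I_1$ or $I_2$, and $\mathsf p_jE$ denotes the same interpretation as $E$.

Two terms of type $\kappa$ are related by $\cong$ exactly when they denote the same interpretation. Hence $\mathsf p_1\cong\mathsf p_2$. Extensionality gives $\mathsf s\cong\mathsf s$, so $\mathsf s\,\mathsf p_1\cong\mathsf s\,\mathsf p_2$, that is, $I_1=I_2$. ∎

## Appendix C. Proofs of Lemma 3 and Theorem 2

We use three classical facts. The first two are due to Kleene (see Sacks 1990), and the third to Harrison (1968).

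- For every $\Pi^1_1$ set $X\subseteq\mathbb N$ there are uniformly recursive trees $T_a\subseteq\mathbb N^{<\omega}$ such that $a\in X$ iff $T_a$ has no infinite path.
- Some recursive tree $T$ has an infinite path but no hyperarithmetical one.
- A recursive linear order that has an infinite descending sequence, but no hyperarithmetical one, has type $\mathbf H+\alpha$ for some $\alpha<\omega_1^{CK}$.

The following consequence is also well known. We recall its proof.

**Lemma 4.** *For every $\Pi^1_1$ set $X$ there are uniformly recursive linear orders $L_a$ such that $L_a$ is a well-ordering if $a\in X$, and has type $\mathbf H$ otherwise.*

*Proof.* Let $M_a$ be the Kleene–Brouwer ordering of the tree of pairs of equally long nodes of $T_a$ and $T$, and put $L_a=M_a\cdot\omega$. If $a\in X$, then $M_a$ and $L_a$ are well-orderings.

Otherwise $M_a$ has a descending sequence. From any such sequence one obtains a path of $T$ arithmetically, so none is hyperarithmetical. Thus $M_a$ has type $\mathbf H+\alpha$. Since $\alpha+\mathbf H=\mathbf H$ and $(1+\eta)\cdot\omega=1+\eta$, the order $L_a$ has type $\mathbf H$. ∎

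**Proof of Lemma 3.** Put $\delta=S(W(L))(u_\infty)$, and let $L'=L\cdot(1+\eta)$ with its natural recursive presentation. The type $(1+\eta)\cdot(1+\eta)$ is countable and dense, with a least element and no greatest one, so it equals $1+\eta$. Hence $L'$ is isomorphic to $L$.

Let $L_0$ be the first copy of $L$ in $L'$, and let $R=(L'\setminus L_0)\cup\{\infty\}$. Both sets are recursive, and $R$ has no least element.

Let $B$ consist of the clauses of $W(L')$ for $u_x$ and $w_x$ with $x\in L_0$, together with
$$u_*\leftarrow{\sim}w_*,\qquad w_*\leftarrow{\sim}u_y\ \ (y\in L_0),\qquad z\leftarrow z .$$
We extend $B$ to two definable programs with the same atoms:

- $\Pi_1$ adds the clauses of $W(L')$ for $u_x$ and $w_x$ with $x\in R$, and the clauses $e\leftarrow u_\infty$ and $e\leftarrow z$;
- $\Pi_2$ adds $u_x\leftarrow u_*,e$ and $w_x\leftarrow{\sim}u_x$ for $x\in R$, and the clause $e\leftarrow e$.

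By (S2), both $S(\Pi_1)$ and $S(\Pi_2)$ extend $S(B)$. Without $z$, the program $B$ is isomorphic to $W(L)$. So $S(B)$ gives $u_*$ the value $\delta$, and it gives $z$ the value $m$.

Since $W(L')$ is also isomorphic to $W(L)$, the model $S(\Pi_1)$ gives $u_\infty$ the value $\delta$. For $x\in R$, support places the value of $u_x$ between those of $u_\infty$ and $u_*$, so it too is $\delta$. In $S(\Pi_2)$ the atom $e$ has the value $m$. The remaining values follow by support:

| | $u_x$ for $x\in R$ | $w_x$ for $x\in R$ | $e$ |
|---|---|---|---|
| $S(\Pi_1)$ | $\delta$ | $\neg\delta$ | $\delta\vee m$ |
| $S(\Pi_2)$ | $\delta\wedge m$ | $\neg(\delta\wedge m)$ | $m$ |

The first row is supported in $\Pi_2$, because $\delta\wedge(\delta\vee m)=\delta$.

The second row is supported in $\Pi_1$. Indeed, every $x\in R$ lies above all of $L_0$ and above some element of $R$. The meet of the $u_y$ with $y<x$ is therefore $\delta\wedge(\delta\wedge m)=\delta\wedge m$, as required for $u_x$ and $w_x$. For $e$ we have $(\delta\wedge m)\vee m=m$.

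By Lemma 1 the two rows are equal, so $\delta=\delta\wedge m$. ∎

**Proof of Theorem 2.** Statement 2 implies statement 3 by Gödel numbering and (S2). Statement 3 implies statement 1 by Theorem 1.

Assume statement 1. Let $m$ be the centre given by Lemma 2, let $\Pi$ be definable, and put $I=S(\Pi)$ and $J=K^m(\Pi)$. We must show that $I=J$.

*Step 1: recognizing the decided atoms.* An atom is decided iff no three-valued supported model of $\Pi$ gives it the value $0$. This is a $\Pi^1_1$ condition. Let $L_a$ be the orders that Lemma 4 provides for the set of decided atoms.

Let $B$ be the disjoint union, on fresh atoms, of a copy of $\Pi$ and of all the programs $W(L_a)$. It is definable. Write $c_a$ for the copy of $a$, and $d_a$ for the atom $u_\infty$ of $W(L_a)$. Put $\delta_a=S(B)(d_a)$. By (S2) we have $S(B)(c_a)=I(a)$. By (S2) and Lemma 3,
$$\delta_a=\mathit{true}\ \text{ if $a$ is decided},\qquad \delta_a\le m\ \text{ otherwise}.$$

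*Step 2: a local definition of $J(a)$.* For each atom $a$ of $\Pi$, let $C_a$ consist of the three clauses
$$a\leftarrow c_a,d_a\qquad\quad a\leftarrow c_a,a\qquad\quad a\leftarrow{\sim}d_a,a .$$
The extension of $S(B)$ by $a\mapsto v$ is a supported model of $B\cup C_a$ iff $v$ is a fixed point of
$$f_a(v)=(I(a)\wedge\delta_a)\vee(I(a)\wedge v)\vee(\neg\delta_a\wedge v).$$
At $v=I(a)$, all three terms are at most $I(a)$ and the middle one equals it. Hence
$$f_a(I(a))=I(a).\tag{3}$$
We claim that
$$S(B\cup C_a)(a)=J(a).\tag{4}$$
If $a$ is decided, then $f_a$ is constantly $I(a)$, and $I(a)=J(a)$ by (1). So (4) follows from (S1) and (S2).

If $a$ is undecided, then $\delta_a\le m\le\neg\delta_a$. At $v=m$, all three terms are at most $m$ and the last one equals it, so $f_a(m)=m$. Now compare $B\cup C_a$ with $B\cup\{a\leftarrow a\}$. The model selected for the second program extends $S(B)$ by $a\mapsto m$, so it is supported in the first. The model selected for the first extends $S(B)$, so it is supported in the second. Lemma 1 gives $S(B\cup C_a)(a)=m=J(a)$.

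*Step 3: the final exchange.* Consider the definable programs
$$\Pi_1=B\cup\Pi,\qquad \Pi_2=B\cup\bigcup_aC_a,$$
which have the same atoms. By (S2), $S(\Pi_1)=S(B)\cup I$. By (S2) and (4), $S(\Pi_2)=S(B)\cup J$.

The first interpretation is supported in $\Pi_2$ by (3). The second is supported in $\Pi_1$, because $J$ is a supported model of $\Pi$. Lemma 1 gives $I=J$. ∎

## Appendix D. Proof of Theorem 3

We eliminate one atom at a time, in the manner of Bekić (1984). Atoms that occur in no clause are false in every supported model, and we ignore them.

A *circuit* is a finite program $C$, possibly with cycles, with a distinguished *input* atom $x$ that heads no clause. Let $C[\mathit{true}]$, $C[\mathit{false}]$ and $C[0]$ be obtained by adding the fact $x$, nothing, and the clause $x\leftarrow{\sim}x$, respectively. The *table* of an atom $b\ne x$ is the function
$$\tau_{C,b}(v)=S(C[v])(b).$$
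To *cut* a finite program at $a$ is to replace all occurrences of $a$ in bodies by a new input atom.

**Lemma 5.** *Under the hypothesis of Theorem 3, one can assign to every table $g$ a fixed point $Y(g)$ of $g$ so that, whenever $C$ results from cutting $\Pi$ at $a$,*
$$S(\Pi)(a)=Y(\tau_{C,a})\qquad\text{and}\qquad S(\Pi)(b)=\tau_{C,b}\big(S(\Pi)(a)\big)\ \text{ for all atoms $b$ of $\Pi$}.$$

*Proof.* Translate a circuit $C$ into $\mathcal H$ by replacing $x$ by a variable $R:o$, and every other atom $b$ by $\mathsf p_b\,R$. Given two circuits, take their translations with disjoint predicate constants, and add

```
s Q ← Q (s Q)        t ←        u ← ∼u        n ← f
```

This is a connective program. Let $M$ be the model that $S$ selects for its ground instantiation.

For $E\in\{\mathsf t,\mathsf f,\mathsf u\}$, the atom $E$ and the atoms $\mathsf p_bE$ form a closed set, whose program is isomorphic to $C[M(E)]$. Since $\mathsf p_b\cong\mathsf p_b$, it follows that
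$$M(\mathsf p_bE)=\tau_{C,b}(M(E))\quad\text{for every ground atom }E.\tag{5}$$

For $E=\mathsf s\,\mathsf p_a$, the corresponding closed set carries a copy of $C\cup\{x\leftarrow a\}$. Let $\ell=M(\mathsf s\,\mathsf p_a)$, which is the value that $S$ gives to $x$ in that program. By (5), each atom $b\neq x$ has the value $\tau_{C,b}(\ell)$ there. By (S1), $\ell=\tau_{C,a}(\ell)$.

If an atom $a'$ of the second circuit has the same table as $a$, then $\mathsf p_a\cong\mathsf p_{a'}$ by (5). Since $\mathsf s\cong\mathsf s$, we get $M(\mathsf s\,\mathsf p_a)=M(\mathsf s\,\mathsf p_{a'})$. So $\ell$ depends only on the table, and we define $Y(\tau_{C,a})=\ell$.

Finally, if $C$ results from cutting $\Pi$ at $a$, then $C\cup\{x\leftarrow a\}$ is isomorphic to $\Pi$ with an alias for $a$. Both equations now follow from (S4). ∎

**Lemma 6.** *If $g$ is a table and $g(0)=0$, then $Y(g)=0$.*

*Proof.* Cutting $\{a\leftarrow{\sim}b,\ b\leftarrow{\sim}a\}$ at $a$ gives $a$ the identity table. By symmetry and support, $S$ gives $a$ the value $0$ in this program. So $Y(\mathrm{id})=0$.

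Suppose that $Y(g)=\mathit{true}$. Then $g(\mathit{true})=\mathit{true}$. According to the value of $g(\mathit{false})$, the function $g$ is the identity, or $w\mapsto w\vee0$, or $w\mapsto w\vee\neg w$. It remains to exclude the last two.

Consider the circuit $C=\{a\leftarrow a,\ a\leftarrow x,\ b\leftarrow{\sim}a\}$. Cutting $C[v]$ at $a$ shows that the table of $a$ in $C$ is
$$h(v)=Y(w\mapsto w\vee v).$$
Thus $h(\mathit{false})=0$, $h(\mathit{true})=\mathit{true}$, and $h(0)\in\{0,\mathit{true}\}$. If $h(0)=\mathit{true}$, then the table $\neg h$ of $b$ sends $\mathit{false}$ to $0$ and the other two values to $\mathit{false}$. It has no fixed point, contrary to Lemma 5. Hence $Y(w\mapsto w\vee0)=h(0)=0$.

Next let $\Pi=\{a\leftarrow a,\ a\leftarrow{\sim}b,\ b\leftarrow a\}$. If we cut at $b$, then by the same calculation the table of $b$ is $v\mapsto h(\neg v)$. Its only fixed point is $0$, so $S(\Pi)(a)=S(\Pi)(b)=0$. If instead we cut at $a$, the table of $a$ is $w\mapsto w\vee\neg w$. Hence $Y(w\mapsto w\vee\neg w)=0$.

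The case $Y(g)=\mathit{false}$ is dual. Replace the two clauses for $a$ by the single clause $a\leftarrow a,x$ in $C$, and by $a\leftarrow a,{\sim}b$ in $\Pi$. Then interchange $\vee$ with $\wedge$ and $\mathit{true}$ with $\mathit{false}$ throughout. ∎

**Proof of Theorem 3.** Call an atom $a$ *constant* if it has no clause, or only a fact, or only the clause $a\leftarrow{\sim}a$. We use induction on the number of non-constant atoms that occur in bodies. If there are none, $\Pi$ has exactly one supported model, and we are done.

Otherwise, cut $\Pi$ at such an atom $a$, obtaining $C$. Each $C[v]$ has fewer such atoms, so $\tau_{C,b}(v)=K(C[v])(b)$ by the induction hypothesis. In particular, these tables are $\preceq$-monotone.

Let $k=K(\Pi)(a)$. The extension of $K(\Pi)$ by $x\mapsto k$ is a supported model of $C[k]$. Therefore $\tau_{C,b}(k)\preceq K(\Pi)(b)$ for every atom $b$ of $\Pi$.

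Put $g=\tau_{C,a}$. If $g(0)=0$, then $Y(g)=0$ by Lemma 6. If not, monotonicity makes $g$ constant, and $Y(g)=g(k)\preceq k$. In both cases $S(\Pi)(a)\preceq k$. By Lemma 5,
$$S(\Pi)(b)=\tau_{C,b}\big(S(\Pi)(a)\big)\preceq\tau_{C,b}(k)\preceq K(\Pi)(b)$$
for every $b$. Since $K(\Pi)$ is the least supported model, $S(\Pi)=K(\Pi)$. ∎

## Appendix E. Proof of Theorem 4

We use Gandy's basis theorem: every non-empty $\Sigma^1_1$ class of subsets of $\mathbb N$ has a member in which Kleene's $\Pi^1_1$-complete set $\mathcal O$ is not hyperarithmetical (see Sacks 1990).

Fix a finite fragment of ZFC that proves the existence of all arithmetical sets, the existence of Kripke–Kleene models, and Theorem 1. By reflection and the Löwenheim–Skolem theorem it has a countable $\omega$-model, that is, one whose natural numbers are standard. The codes of such models form a $\Sigma^1_1$ class. Choose a model $\mathfrak M$ with a code in which $\mathcal O$ is not hyperarithmetical. Every set of numbers in $\mathfrak M$ is arithmetical in this code, so none of these sets computes $\mathcal O$.

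Every definable program $\Pi$ belongs to $\mathfrak M$. Let $S(\Pi)$ be its Kripke–Kleene model as computed in $\mathfrak M$.

Being a supported model is an arithmetical property of a program and an interpretation. So are the conclusions of (S2)–(S4), and so is the reflexivity of $\cong$ at each fixed type. Such properties are absolute for $\omega$-models. For (S3), note also that $S(\Pi)$ agrees with $K(\Pi)$ on the decided atoms, by (1). Thus $\mathfrak M$ regards these atoms as decided and evaluates them correctly. Statements 1 and 2 now follow from Theorem 1 inside $\mathfrak M$.

For statement 3, take the trees $T_a$ of Appendix C for $X=\mathcal O$. Define the child relation of their disjoint union as in Step 1 of Appendix B, and add the clauses

```
wf X ← ∼(bad X)
bad X ← child X Y, ∼(wf Y)
```

In the Kripke–Kleene model of this first-order program $\mathsf P$, the predicate `wf` is true of a node exactly when no infinite path starts there. Hence $K(\mathsf{Gr}(\mathsf P))$ computes $\mathcal O$ and does not belong to $\mathfrak M$. It therefore differs from $S(\mathsf{Gr}(\mathsf P))$. ∎
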